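# Scale Localization in Persistent Nonnegative Matrix Factorization with Refitted Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Persistent nonnegative matrix factorization (pNMF) fits a chain of coupled factorizations, one for each connectivity scale of the data. Zhang and Li proved that the effect of a change in graph support decays exponentially along this chain when the bases are frozen and both solutions are interior. We study the full nonconvex problem, in which the bases are refitted. For arbitrary global minimizers, support changes at distance $\ell$ alter the reconstruction by $O(\ell^{-1/2})$, up to terms that vanish as the input perturbation shrinks and the rank grows. No uniqueness, conditioning, or active-set assumption is needed. An explicit family of inputs shows that the exponent $1/2$ is optimal, so exponential localization fails in general. At interior solutions satisfying checkable spectral conditions, exponential localization does hold for both factors, up to rotation. For fixed bases, we also remove the interiority, source, and condition-number hypotheses of the earlier theorem.

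## 1. Introduction

Nonnegative matrix factorization (NMF) represents a data matrix $X$ by a nonnegative basis $W$ and a nonnegative embedding $H$. The pNMF model of Zhang and Li [1] computes a pair $(W_t,H_t)$ at each scale where components of the distance graph merge. Each embedding is regularized by a graph Laplacian and tied to its neighbors in the sequence.

These graphs depend discontinuously on the data. An arbitrarily small perturbation $\delta X$ can add or delete edges at a set $\mathcal I_{\rm chg}$ of scales, and one would like the effect to stay near that set. The localization theorem of [1, Section 5.2] states that
$$
\|\delta H_t\|\le \frac{2C_{\rm g}}{\lambda_3}\frac{1+\bar\rho}{1-\bar\rho}\|\delta X\|+\frac2{\lambda_3}\sum_{k\in\mathcal I_{\rm chg}}\bar\rho^{|t-k|}\|g_k\|,\qquad \bar\rho=\frac{\sqrt{\bar\kappa}-1}{\sqrt{\bar\kappa}+1}.\tag{1.1}
$$
Here $g_k$ is the perturbation source at scale $k$, and $\bar\kappa$ bounds the condition number of the embedding operator. The theorem assumes fixed bases, equally many scales for the two inputs, interior solutions, and $\|g_k\|\le C_{\rm g}\|\delta X\|$ outside $\mathcal I_{\rm chg}$.

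Fixing the bases is the principal restriction. It makes the problem strongly convex, whereas fitting pNMF to the perturbed data recomputes both factors. We remove this restriction and determine the decay rate that remains. Our contributions are the following.

- We prove a localization bound for the reconstructions $W_tH_t$ of any two global minimizers (Theorem 5.2). It holds at every rank, uses none of the assumptions above, and decays as $\ell^{-1/2}$ in the distance to the support changes, up to background terms.

- We prove a matching lower bound for actual pNMF inputs, valid for every rank $d\ge2$ and every choice of minimizers (Theorem 5.4). We also show that a rank-dependent background term is unavoidable.

- At interior solutions satisfying explicit spectral conditions, we prove a bound of the exponential form (1.1) with refitted bases (Theorem 5.6). The Laplacian jumps need not be small.

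- For fixed bases, we prove (1.1) with arbitrary active sets, an explicit source constant, and better coefficients (Theorem 4.1).

Section 2 recalls the model and earlier work, and Section 3 collects basic estimates. Sections 4 and 5 treat fixed and refitted bases, and Section 6 concludes. The longer proofs appear in the supplementary sections SM1 and SM2.

## 2. Preliminaries and Related Work

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius or Euclidean norm and inner product, and $\|\cdot\|_2$ for the spectral norm. The $d$th singular value $\sigma_d$ is zero for matrices of rank below $d$. Positive and negative parts are entrywise, with $x=x_+-x_-$.

### 2.1. The pNMF Model

Let $X\in\mathbb R_+^{p\times n}$ have columns $x_i$, not all equal, and put $r_{ij}=\|x_i-x_j\|$. The scales $\varepsilon_1<\dots<\varepsilon_m$ are the distinct positive edge lengths of a minimum spanning tree. At scale $s$, the graph has support $\mathcal E_s=\{\{i,j\}:r_{ij}\le\varepsilon_s\}$, weights $\exp(-r_{ij}^2/\varepsilon_s^\alpha)$ with $\alpha>0$, and Laplacian $L_s$. For $\lambda_1,\lambda_2,\lambda_3>0$, pNMF minimizes
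$$
\mathcal O(U)=\sum_s\|X-W_sH_s\|^2+\mathcal P(U)
$$
over sequences $U=(W_s,H_s)_s$ with $W_s\in\mathbb R_+^{p\times d}$ and $H_s\in\mathbb R_+^{d\times n}$, where
$$
\mathcal P(U)=\sum_s\Big[\lambda_1\operatorname{Tr}(H_sL_sH_s^\top)+\lambda_3\big(\|W_s\|^2+\|H_s\|^2\big)\Big]+\lambda_2\sum_s\|H_{s+1}-H_s\|^2 .
$$
Sums run over existing indices, and $k\sim s$ means $|k-s|=1$. Minimizers exist by coercivity and satisfy the Karush–Kuhn–Tucker (KKT) conditions.

Put $Y_s=W_sH_s$ and $R_s=X-Y_s$. The $j$th *component* of $U$ is the sequence $u^j=(w^j_s,h^j_s)_s$ formed by column $j$ of $W_s$ and row $j$ of $H_s$, both viewed as column vectors.

A tilde refers to a second input $\widetilde X\in\mathbb R_+^{p\times n}$, and $\delta Z=\widetilde Z-Z$ for any quantity $Z$. We set $\mathcal I_{\rm chg}=\{s:\widetilde{\mathcal E}_s\ne\mathcal E_s\}$.

### 2.2. Decay of Sensitivity and Factorization Certificates

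The bound (1.1) rests on the inverse decay of banded matrices [2]. For chains with strongly convex stage costs, Lin et al. [3, 4] obtained rates that do not depend on the smoothness of those costs, and [4] allows constraints. The decay factor in Theorem 4.1 is the one found in that work. Our proof adapts the scalar comparison that [1] uses for adjacent-scale increments.

For nonconvex programs, exponential decay is known near solutions satisfying second-order sufficient conditions [5, 6]. Those results do not cover refitted pNMF. A support change is a jump in the Laplacian, and for $d\ge2$ an interior minimizer is never isolated, because all factors can be rotated together.

Haeffele and Vidal [7] showed that a zero component at a local minimizer of a regularized factorization certifies global optimality. Lemma 5.1 is a quantitative version of their certificate, localized in scale. We combine it with a discrete form of the classical ground-state, or Picone, identity. Testing each of two solutions against the other follows the uniqueness argument of Brezis and Oswald [8].

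## 3. Structure of KKT Points and Graph Perturbations

At a KKT point $U$, define a quadratic form on real factor sequences of any width by
$$
\mathcal S(U')=\mathcal P(U')-2\sum_s\langle R_s,W_s'H_s'\rangle .
$$
It is additive over components. For scalars $\phi=(\phi_s)$, let $\phi U=(\phi_sW_s,\phi_sH_s)_s$.

**Lemma 3.1 (Cutoff Identity and Factor Bounds).** *At a KKT point, for every $j$, every $\phi$, and every real factor sequence $U'$,*
$$
\mathcal S(\phi u^j)=\lambda_2\sum_s(\phi_{s+1}-\phi_s)^2\langle h^j_s,h^j_{s+1}\rangle,\tag{3.1}
$$
$$
\mathcal O(U')-\mathcal O(U)=\sum_s\|Y_s'-Y_s\|^2+\mathcal S(U').\tag{3.2}
$$
*Moreover, $\|W_s\|^2$ and $\|H_s\|^2$ are at most $\|X\|^2/(4\lambda_3)$. The bound on $H_s$ also holds for the minimizer with any fixed bases.*

*Proof.* Dropping the index $j$, complementary slackness gives
$$
\begin{aligned}
\lambda_3\|w_s\|^2&=w_s^\top R_sh_s,\\
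\lambda_3\|h_s\|^2+\lambda_1h_s^\top L_sh_s+\lambda_2\sum_{k\sim s}\langle h_s,h_s-h_k\rangle&=w_s^\top R_sh_s .
\end{aligned}\tag{3.3}
$$
Multiply both equations by $\phi_s^2$, sum over $s$, and substitute into $\mathcal S(\phi u^j)$. Only coupling terms remain. The pair $(s,s+1)$ contributes $\lambda_2$ times
$$
\|\phi_{s+1}h_{s+1}-\phi_sh_s\|^2-\phi_s^2\langle h_s,h_s-h_{s+1}\rangle-\phi_{s+1}^2\langle h_{s+1},h_{s+1}-h_s\rangle,
$$
which equals $(\phi_{s+1}-\phi_s)^2\langle h_s,h_{s+1}\rangle$. This proves (3.1). In particular $\mathcal S(U)=0$, and expanding $\|R_s-(Y_s'-Y_s)\|^2$ gives (3.2).

After summing (3.3) over components, both right sides equal $\langle X-Y_s,Y_s\rangle\le\|X\|^2/4$. The first equation bounds $W_s$. At an index maximizing $\|H_s\|$, the coupling term in the second equation is nonnegative, which bounds every $H_s$. This last step uses only the embedding conditions. ∎

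**Lemma 3.2 (Laplacian Stability at a Common Support).** *Let $a$ be the smallest scale of either input, and let $D$ be the largest number of neighbors of a vertex in the graphs of $X$. If $\mathcal E_s=\widetilde{\mathcal E}_s$, then*
$$
\|\delta L_s\|_2\le C_L\|\delta X\|,\qquad C_L:=3D\,(a^{-\alpha/2}+\alpha/a).
$$

*Proof.* Each distance changes by at most $\sqrt2\|\delta X\|$. The same holds for $\varepsilon_s$, because for both inputs it is the greatest length of an edge in the common support. For $\varepsilon\ge a$, the derivatives of $\exp(-r^2/\varepsilon^\alpha)$ in $r$ and $\varepsilon$ are bounded by $a^{-\alpha/2}$ and $\alpha/a$. Finally, $\|\delta L_s\|_2$ is at most $2D$ times the largest change in a weight. ∎

## 4. Localization with Fixed Bases

Suppose both inputs have $m$ scales, and let $H$ and $\widetilde H$ minimize the two objectives for the same fixed bases. The source in (1.1) is $g_k=W_k^\top\delta X-\lambda_1H_k\delta L_k$. By Lemmas 3.1 and 3.2,
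$$
\|g_k\|\le C_{\rm g}\|\delta X\|\quad(k\notin\mathcal I_{\rm chg}),\qquad C_{\rm g}:=\max_k\|W_k\|_2+\frac{\lambda_1C_L\|X\|}{2\sqrt{\lambda_3}}.\tag{4.1}
$$
Set
$$
\mu=\lambda_3+\min_t\sigma_d(W_t)^2,\qquad \rho=\frac{\sqrt{1+4\lambda_2/\mu}-1}{\sqrt{1+4\lambda_2/\mu}+1}.
$$

**Theorem 4.1 (Localization with Arbitrary Active Sets).** *For every $t$,*
$$
\|\delta H_t\|\le\frac{C_{\rm g}}\mu\|\delta X\|+\frac1\mu\sum_{k\in\mathcal I_{\rm chg}}\rho^{|t-k|}\|g_k\| .
$$
*Any other constant for which the inequality in (4.1) holds may replace $C_{\rm g}$.*

*Proof.* Let $\Lambda_t=\frac12\nabla_{H_t}\mathcal O\ge0$. Complementarity gives
$$
\langle\delta\Lambda_t,\delta H_t\rangle=-\langle\widetilde\Lambda_t,H_t\rangle-\langle\Lambda_t,\widetilde H_t\rangle\le0,
$$
while
$$
\delta\Lambda_t=(W_t^\top W_t+\lambda_3I)\delta H_t+\lambda_1\delta H_t\widetilde L_t+\lambda_2\sum_{k\sim t}(\delta H_t-\delta H_k)-g_t .
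$$
By Cauchy–Schwarz, the numbers $v_t=\|\delta H_t\|$ satisfy
$$
(Tv)_t:=\mu v_t+\lambda_2\sum_{k\sim t}(v_t-v_k)\le\|g_t\|,
$$
and this also holds when $v_t=0$. Since $\rho+\rho^{-1}=2+\mu/\lambda_2$, substitution shows that for $k\le t$,
$$
(T^{-1})_{tk}=(T^{-1})_{kt}=\frac{1-\rho}{\mu(1+\rho)}\,\frac{(1+\rho^{2k-1})(1+\rho^{2(m-t)+1})}{1-\rho^{2m}}\,\rho^{t-k}.
$$
These entries lie in $(0,\rho^{t-k}/\mu]$. Each row of $T^{-1}$ sums to $1/\mu$ because $T\mathbf 1=\mu\mathbf 1$. Applying $T^{-1}$ and using (4.1) finishes the proof. ∎

The explicit choices of $\bar\kappa$ in [1] exceed $1+4\lambda_2/\mu$, so $\rho<\bar\rho$ for them. The circle experiment of [1] reports $\mu=325.073$ and $\lambda_2=10^4$. There the decay factor improves from $0.9978$ to $0.8352$, and the coefficient of $C_{\rm g}\|\delta X\|$ falls from about $1834$ to about $0.0031$.

## 5. Localization with Refitted Bases

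We now minimize over both factors for each input. Components can be permuted and often rotated, so $\|\delta H_t\|$ need not be small even when $\delta X=0$. We therefore first estimate the reconstruction $Y_t$. If $W_t$ has rank $d$, this controls the embedding up to a change of coordinates, since
$$
\|H_t-W_t^+\widetilde W_t\widetilde H_t\|\le\|\delta Y_t\|/\sigma_d(W_t),
$$
where $W_t^+$ is the pseudoinverse.

### 5.1. Arbitrary Global Minimizers

Fix a scale $t$ and an integer $\ell\ge1$. Define two cutoffs and the mass of the lightest component near $t$:
$$
\chi_s=\Big(1-\frac{|s-t|}\ell\Big)_+,\qquad \psi_s=\min\Big\{1,\Big(\frac{|s-t|}\ell-1\Big)_+\Big\},
$$
$$
\theta=\min_j\sum_{|s-t|\le2\ell}\frac{\|w_s^j\|^2+\|h_s^j\|^2}2 .
$$
The lightest component can be removed near $t$ at little cost, and any other component can be inserted in its place. Optimality then gives a lower bound for $\mathcal S$.

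**Lemma 5.1 (Component Exchange).** *Let $U$ be a global minimizer. Every nonnegative component $v=(w_s,h_s)_s$ that vanishes for $|s-t|\ge\ell$ satisfies*
$$
\mathcal S(v)\ge-2\Big(\theta+\frac{\lambda_2}{\ell^2}\Big)\sum_s\|w_s\|\|h_s\| .
$$
*If $d>mpn$, the same holds with $\theta$ replaced by zero.*

*Proof.* Let $j$ attain $\theta$, and put $A=\sum_s\|w_s\|\|h_s\|$. For $\tau>0$, form a feasible $U'$ by replacing $u^j$ with $\psi u^j+\sqrt\tau\,v$. The supports of these two pieces are neither overlapping nor adjacent, so (3.1) gives
$$
\mathcal S(U')=\mathcal S(\psi u^j)+\tau\mathcal S(v)\le2\lambda_2\theta/\ell^2+\tau\mathcal S(v).
$$
Next, $Y_s'-Y_s=\tau w_sh_s^\top-(1-\psi_s^2)w_s^j(h_s^j)^\top$. Both matrices in this difference are nonnegative, so its squared norm is at most the sum of their squared norms. Hence $\sum_s\|Y_s'-Y_s\|^2\le\tau^2A^2+\theta^2$. By (3.2) and optimality,
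$$
0\le\tau^2A^2+\tau\mathcal S(v)+(\theta+\lambda_2/\ell^2)^2 .
$$
Dividing by $\tau$ and taking the infimum over $\tau>0$ proves the bound.

If $d>mpn$, there are $c_j$ with $\max_jc_j=1$ and $\sum_jc_jw_s^j(h_s^j)^\top=0$ for all $s$. Multiplying each $u^j$ by $\sqrt{1-c_j}$ preserves every $Y_s$, and hence the form $\mathcal S$. By (3.1) and (3.2), the result is again a global minimizer. It has a zero component, so the first part applies with $\theta=0$. ∎

In the next theorem the inputs may have different numbers of scales. Each scale sequence is numbered by consecutive integers, starting anywhere.

**Theorem 5.2 (Localization for the Full pNMF Problem).** *Let $U$ and $\widetilde U$ be any global minimizers for $X$ and $\widetilde X$. Suppose the two index sets contain $t$ and have the same intersection with $[t-\ell,t+\ell]$. Let $M$ bound the squared norms of all factors $W_s,H_s,\widetilde W_s,\widetilde H_s$, and put $\omega=\max_{|s-t|<\ell}\|\delta L_s\|_2$. Then*
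$$
\|\delta Y_t\|^2\le\sum_s\chi_s^2\|\delta Y_s\|^2\le\frac{8\lambda_2M}{\ell}+\ell\Big[\|\delta X\|^2+2\lambda_1M\omega+2M(\theta+\widetilde\theta)\Big].\tag{5.1}
$$
*One may take $M=\max\{\|X\|^2,\|\widetilde X\|^2\}/(4\lambda_3)$. Both $\theta$ and $\widetilde\theta$ are at most $5\ell M/d$, and they may be replaced by zero if $d>pn\max\{m,\widetilde m\}$.*

*Proof.* We have $\sum_s\chi_s^2\le\ell$ and $\sum_j\|\widetilde w_s^j\|\|\widetilde h_s^j\|\le M$. Apply Lemma 5.1 to each component of $\chi\widetilde U$, and apply (3.1) to the perturbed problem. This gives
$$
\mathcal S(\chi\widetilde U)\ge-2M\ell\theta-\frac{2\lambda_2M}\ell,\qquad \widetilde{\mathcal S}(\chi\widetilde U)\le\frac{2\lambda_2M}\ell .
$$
The factor penalties and coupling terms in these two expressions coincide. Subtracting leaves
$$
\sum_s\chi_s^2\Big[2\langle\delta R_s,\widetilde Y_s\rangle-\lambda_1\operatorname{Tr}(\widetilde H_s\,\delta L_s\widetilde H_s^\top)\Big]\ge-2M\ell\theta-\frac{4\lambda_2M}\ell .
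$$
Add the same inequality with the two problems interchanged, and bound each trace by $M\omega$. We obtain
$$
-2\sum_s\chi_s^2\langle\delta R_s,\delta Y_s\rangle\le\frac{8\lambda_2M}\ell+2\ell M(\lambda_1\omega+\theta+\widetilde\theta).
$$
Since $\delta R_s+\delta Y_s=\delta X$,
$$
-2\langle\delta R_s,\delta Y_s\rangle=\|\delta Y_s\|^2+\|\delta R_s\|^2-\|\delta X\|^2,
$$
and (5.1) follows. Averaging over components gives $\theta,\widetilde\theta\le(4\ell+1)M/d$. The remaining assertions come from Lemmas 3.1 and 5.1. ∎

The bound does not depend on the number or size of the graph changes outside the window. Choosing the window length gives a direct counterpart of (1.1).

**Corollary 5.3 (Decay Away from Support Changes).** *Suppose both inputs have scales numbered $1,\dots,m$, that $\|\delta X\|\le1$, and that $t\notin\mathcal I_{\rm chg}$. Any two global minimizers satisfy*
$$
\|\delta Y_t\|\le C\Big(\operatorname{dist}(t,\mathcal I_{\rm chg})^{-1/2}+\|\delta X\|^{1/4}+d^{-1/6}\Big),
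$$
*where $C$ depends only on $M$, $\lambda_2$, and $\lambda_1C_L$. The last term can be omitted if $d>mpn$ or if each minimizer has a zero component.*

*Proof.* Take $\ell=\lfloor\min\{\operatorname{dist}(t,\mathcal I_{\rm chg}),\|\delta X\|^{-1/2},d^{1/3}\}\rfloor$ in (5.1), and use $\omega\le C_L\|\delta X\|$. In the two special cases, omit $d^{1/3}$ from the minimum, and let $\ell\to\infty$ if the minimum is then infinite. ∎

### 5.2. Optimality of the Algebraic Rate

The term $\lambda_2M/\ell$ in (5.1) has the correct order in both $\ell$ and $\lambda_2$.

**Theorem 5.4 (Matching Lower Bound).** *Let $\alpha=2$, $\lambda_1=3\mathrm e$, and $\lambda_3=1$. There are absolute constants $c,\tau>0$ with the following property. For every $0<\lambda_2\le\tau^2$ and every integer $\ell\ge\tau^{-2}$, there are $p,n$ and inputs $X,\widetilde X\in\mathbb R_+^{p\times n}$, with $\|\delta X\|$ as small as we wish, such that:*

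1. *both inputs have norm at most $13$ and exactly $2\ell+8$ scales;*
2. *$L_s=\widetilde L_s$ for $1\le s\le\ell+1$;*
3. *for every $d\ge2$, all global minimizers satisfy $\|\delta Y_1\|^2\ge c\lambda_2/\ell$.*

For these inputs and $d>mpn$, Theorem 5.2 gives $\|\delta Y_1\|^2\le338\lambda_2/\ell+\ell\|\delta X\|^2$. The two bounds therefore agree up to an absolute constant as $\delta X\to0$.

The proof is in Section SM1. The bulk of the data has many equally good nonnegative bases. A distant edge selects among them, the coupling carries the selection to the first scale, and a small column there detects it.

Some dependence on the rank is also necessary. Let $\lambda_3=1$ and
$$
X=\operatorname{blkdiag}\big((2+\eta)I_d,\ 2I_d,\ X^{\rm c}\big),
$$
where $X^{\rm c}$ is a tiny block supplying the first $\ell+1$ scales. Obtain $\widetilde X$ by exchanging the values $2+\eta$ and $2$. In the limit case $\lambda_1=0$, singular value thresholding shows that every minimizer has $Y_s=(1+\eta)I_d$ on the block with value $2+\eta$ and zero elsewhere. Its factors have squared norm $(1+\eta)d$. By compactness, minimizers for small $\lambda_1>0$ are close to these. Thus $\|\delta Y_1\|^2$ can be arbitrarily close to $2M^2/d$ with $M\approx d$, however large $\ell$ is and however small $\delta X$ is.

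### 5.3. Exponential Localization at Interior Solutions

Exponential decay returns when no constraint is active and the solutions are spectrally nondegenerate. Let $\Pi_s$ be the orthogonal projector onto the range of $W_s$. Let $\mathcal S^0$ be the form $\mathcal S$ with $\Pi_sR_s$ in place of $R_s$.

**Definition 5.5 (Regular Interior Point).** Let $\varsigma>0$ and $0<\gamma<1$. A KKT point with positive entries is *$(\varsigma,\gamma)$-regular* if $\mathcal S^0$ is positive semidefinite and, for all $s$,
$$
\sigma_d(W_s)\ge\varsigma,\qquad\sigma_d(H_sH_{s+1}^\top)\ge\varsigma,\qquad\|(I-\Pi_s)X\|_2\le(1-\gamma)\,\sigma_d(Y_s).\tag{5.2}
$$

These conditions can be checked by eigenvalue computations at the given point. The proof below shows that they imply global optimality.

**Theorem 5.6 (Exponential Localization up to Rotation).** *Suppose both inputs have $m\ge2$ scales, and $U,\widetilde U$ are $(\varsigma,\gamma)$-regular. For each $t$ there is an orthogonal $d\times d$ matrix $O_t$ such that*
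$$
\|O_t\widetilde H_t-H_t\|+\|\widetilde W_tO_t^\top-W_t\|\le C(1+C_L)\|\delta X\|+C\sum_{k\in\mathcal I_{\rm chg}}\varrho^{|t-k|}\|\delta L_k\|_2 .
$$
*The constants $C$ and $\varrho<1$ depend only on $\lambda_1,\lambda_2,\lambda_3,\varsigma,\gamma$ and an upper bound for $\|X\|,\|\widetilde X\|$.*

The condition on $\mathcal S^0$ holds automatically when the embeddings vary slowly.

**Proposition 5.7 (Slow Variation Criterion).** *Let $U$ be a KKT point with positive entries and factors of rank $d$. Suppose that*
$$
\|H_{s+1}-H_s\|_2\le\min\Big\{\frac14,\frac{\lambda_3}{6\lambda_2}\Big\}\sigma_d(H_s)\qquad(1\le s<m).\tag{5.3}
$$
*Then $\mathcal S^0$ is positive semidefinite and $\sigma_d(H_sH_{s+1}^\top)\ge\sigma_d(H_s)^2/2$.*

Both results are proved in Section SM2. For $d=2$, the minimizers in Theorem 5.4 satisfy (5.2) and (5.3) with absolute constants, yet the response decays only algebraically. Interiority is therefore unnecessary for fixed bases, but it cannot be dropped from this criterion for refitted bases.

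## 6. Conclusion

Refitting the bases changes the worst-case decay of the pNMF response from exponential to exactly $\ell^{-1/2}$, up to background terms. Exponential decay holds for fixed bases with any active sets, and for refitted bases at regular interior solutions.

We do not claim that the exponents of $\|\delta X\|$ and $d$ in Corollary 5.3 are optimal. The refitted results concern global minimizers, and they do not cover every stationary point that an alternating algorithm may reach.

# Supplementary Materials

## SM1. Proof of the Lower Bound

We prove Theorem 5.4. Throughout this section, implied constants are absolute, and in particular independent of $d$. The small constant $\tau\le1$ is fixed at the end. Put
$$
N=\Big\lceil\frac{\ell}{\tau^2\lambda_2}\Big\rceil,\qquad\zeta=\frac1{5\sqrt N}\asymp\tau\sqrt{\lambda_2/\ell},
$$
and let $0<\eta\le\zeta^2/\ell$ be arbitrary.

### SM1.1. The Inputs and Their Graphs

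Let
$$
\Gamma=\begin{pmatrix}9&1\\1&9\end{pmatrix},\qquad\Gamma_0=\Gamma-I,\qquad z=\begin{pmatrix}3\\-1/5\end{pmatrix},\qquad z'=\begin{pmatrix}-1/5\\3\end{pmatrix},\qquad r=\sqrt{82}.
$$
Then $\|\Gamma e_i\|=r$, $\sigma_2(\Gamma)=8$, and $z'^\top\Gamma_0z=-14/25$. The inputs have three kinds of nonnegative columns.

- **Bulk columns** lie in the first two features. They consist of $N$ copies of $5\zeta\Gamma e_1$ and $N$ copies of $5\zeta\Gamma e_2$. This block equals $\Gamma E^\top$, where $E\in\mathbb R_+^{2N\times2}$ has orthonormal columns.
- **Probe columns**, numbered $1,\dots,6$, lie in the same two features. They form $\zeta\Gamma Z$, where $Z=[\,z,\ z+e_2,\ 0,\ e_1,\ e_2,\ 3e_2\,]$.
- **Clock columns** serve only to generate scales. They lie in $2\ell+1$ further features with unit vectors $f_0,\dots,f_{2\ell}$. They are $10\zeta f_0$ and $\zeta(10f_0+a_if_i)$ for $1\le i\le2\ell$, where
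$$
(1-\eta)r<a_1<r<a_2<\dots<a_\ell<(1+\eta)r<a_{\ell+1}<\dots<a_{2\ell}<(1+2\eta)r .
$$

To obtain $X$, multiply probes 4 and 5 by $1+\eta$ and $1+2\eta$, respectively. For $\widetilde X$, exchange these multipliers. The clock block $X^{\rm c}$ has norm $O(\tau)$. Hence $\|X\|^2=164+O(\tau^2)$, likewise for $\widetilde X$, and $\|\delta X\|=O(\eta)$.

Measure lengths in units of $\zeta$. The only positive distances below $10$ are the $a_i$ and the lengths of the probe pairs $\{1,2\}$, $\{3,4\}$, and $\{3,5\}$. These edges form a forest and give the first $2\ell+3$ scales.

Five more mergers follow. Their squared lengths are as shown below.

| Merger | Squared length |
|---|---|
| clock and probe 3 | $100$ |
| probes 1 and 4 | $316.88+O(\eta)$ |
| first bulk group and probe 2 | $322.88$ |
| probes 5 and 6 | $328-\Theta(\eta)$ |
| second bulk group and probe 6 | $328$ |

Thus $m=2\ell+8$ for both inputs. Even at the last scale, the only edges leaving the bulk groups join the first group to probe 2 and the second to probe 6. The next closest pair, the first group and probe 1, has squared distance $345.68$. Probes 2 and 6 have squared norm above $328$, so they are never adjacent to a clock column.

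Call the scales $2\le s\le2\ell+2$ *ordinary*, and the other seven *exceptional*. At ordinary scales, no edge joins columns of different kinds. The probe graph has the single edge $\{1,2\}$ for $s\le\ell+1$. For $s\ge\ell+2$ it also has $\{3,4\}$ in the case of $X$, or $\{3,5\}$ in the case of $\widetilde X$. All probes are isolated at scale 1. The first $\ell+1$ graphs involve no edge at a modified column, so assertions 1 and 2 hold.

At an ordinary scale, $\lambda_1$ times the probe Laplacian is $3\mathcal L_s+O(\eta)$, where $\mathcal L_s$ is the unweighted probe Laplacian. In the objective comparison below we neglect this error and the multipliers on probes 4 and 5. All factors involved are bounded, by Lemma 3.1 or by construction. The objective therefore changes by $O(m\eta)=O(\zeta^2)$.

### SM1.2. Comparison of Objective Values

For ordinary $s$, let $Q_s=I+3\mathcal L_s$, and let $P_s\in\mathbb R^{2\times6}$ solve
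$$
\Gamma_0P_s+P_sQ_s=\Gamma Z .
$$
Write $p_i$ and $Z_i$ for the columns of $P_s$ and $Z$. An isolated probe has $p_i=Z_i$, and an edge $\{i,j\}$ gives $p_i=Z_i+3(\Gamma+6I)^{-1}(Z_j-Z_i)$. With $\beta=15/224$, the three possible edges give
$$
\begin{aligned}
\{1,2\}:&\quad p_1=z+\beta z',& p_2&=z+e_2-\beta z',\\
\{3,4\}:&\quad p_3=\beta z,& p_4&=e_1-\beta z,\\
\{3,5\}:&\quad p_3=\beta z',& p_5&=e_2-\beta z'.
\end{aligned}
$$
Because $1/5<3\beta<4/5$, every column other than $p_3$ is nonnegative.

Let $U$ be a global minimizer for $X$. Split $W_s$ into its first two rows $B_s$ and the remaining rows $W_s^{\rm c}$. Split $H_s=[H_s^{\rm b},\ \zeta V_s,\ H_s^{\rm c}]$ by kind of column. We bound the three parts of the objective from below.

For the bulk, expansion gives
$$
\|\Gamma E^\top-B_sH_s^{\rm b}\|^2+\|B_s\|^2+\|H_s^{\rm b}\|^2=34+\Delta_s,
$$
$$
\Delta_s:=\|\Gamma_0E^\top-B_sH_s^{\rm b}\|^2+\|H_s^{\rm b}-B_s^\top E^\top\|^2 .
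$$
Since $B_s$ is bounded, $\|B_sB_s^\top-\Gamma_0\|=O(\sqrt{\Delta_s})$.

For the clock, $\|X^{\rm c}\|_2\le1/2$ gives
$$
\|X^{\rm c}-W_s^{\rm c}H_s^{\rm c}\|^2+\|W_s^{\rm c}\|^2+\|H_s^{\rm c}\|^2\ge\|X^{\rm c}\|^2+\tfrac12\|W_s^{\rm c}\|^2 .
$$

At an ordinary scale, the probes contribute $\zeta^2$ times
$$
\begin{aligned}
\|\Gamma Z-B_sV_s\|^2+\operatorname{Tr}(V_sQ_sV_s^\top)={}&k_s+\|\Gamma_0P_s-B_sV_s\|^2+\|(V_s-B_s^\top P_s)Q_s^{1/2}\|^2\\
&-\langle B_sB_s^\top-\Gamma_0,\ P_sQ_sP_s^\top\rangle,
\end{aligned}
$$
where $k_s=\|P_sQ_s\|^2+\langle\Gamma_0,P_sQ_sP_s^\top\rangle$. After multiplication by $\zeta^2$, the last term has absolute value at most $\Delta_s/2+O(\zeta^4)$. Also $m\zeta^4=O(\zeta^2)$.

Put $\mathcal O_0=m(34+\|X^{\rm c}\|^2)+\zeta^2\sum_{s\text{ ordinary}}k_s$ and
$$
\mathcal D=\frac12\sum_s\big(\Delta_s+\|W_s^{\rm c}\|^2\big)+\zeta^2\sum_{s\text{ ordinary}}\|V_s-B_s^\top P_s\|^2+\lambda_2\sum_s\|H_{s+1}-H_s\|^2 .
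$$
All remaining terms of the objective are nonnegative, and $Q_s\succeq I$. Therefore
$$
\mathcal O(U)\ge\mathcal O_0+\mathcal D-O(\zeta^2).
$$

For an upper bound, take
$$
B_*=\begin{pmatrix}\sqrt{63/8}&1/\sqrt8\\0&\sqrt8\end{pmatrix},
$$
padded with zero columns. Then $B_*B_*^\top=\Gamma_0$ and $B_*^\top z\ge0$. Define a competitor as follows.

- At every scale, use $B_s=B_*$, $H_s^{\rm b}=B_*^\top E^\top$, and zero clock factors.
- At ordinary scales, use $V_s=B_*^\top P_s$, which is nonnegative.
- At exceptional scales, give probes 2 and 6 the embeddings of the first and second bulk groups, respectively, and give the other probes zero.

Every edge meeting a bulk or clock column then has zero cost. At each exceptional scale the probes cost $O(\zeta^2)$. The embedding changes only a bounded number of times, each time by $O(\zeta)$. The competitor therefore has objective value $\mathcal O_0+O(\zeta^2)$, and so
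$$
\mathcal D=O(\zeta^2).\tag{SM1.1}
$$
The same argument applies to $\widetilde X$ with the rows of $B_*$ exchanged.

### SM1.3. The Response at the First Scale

At the $\ell+1$ ordinary scales with $s\ge\ell+2$, we have $p_3=\beta z$ and $V_s\ge0$. By (SM1.1), one of these scales satisfies $\|(B_s^\top z)_-\|=O(\ell^{-1/2})=O(\tau)$. Moreover,
$$
\|B_s-B_1\|\le\sqrt{\Delta_s}+\sqrt{\Delta_1}+\|H_s-H_1\|=O\big(\zeta\sqrt{\ell/\lambda_2}\big)=O(\tau).
$$
Writing $B=B_1$ and $\widetilde B=\widetilde B_1$, we conclude that $BB^\top$ and $\widetilde B\widetilde B^\top$ equal $\Gamma_0+O(\tau)$, and that
$$
(B^\top z)_-=O(\tau),\qquad(\widetilde B^\top z')_-=O(\tau).\tag{SM1.2}
$$

Let $v_s$ be the first column of $V_s$, and put $q=\Gamma z-Bv_1$. Probe 1 is isolated at scale 1, so its exact KKT condition is
$$
v_1=(B^\top q-\xi)_+,\qquad\xi=(W_1^{\rm c})^\top W_1^{\rm c}v_1+\lambda_2(v_1-v_2).
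$$
Lemma 3.1 gives $\|v_1\|=O(1/\zeta)$. Then (SM1.1) gives $\|\xi\|=O(\zeta+\sqrt{\lambda_2})=O(\tau)$.

The map $\Phi_B(x)=x+B(B^\top x)_+$ is the gradient of a $1$-strongly convex function and has a bounded Lipschitz constant. Also,
$$
\Phi_B(q)=\Gamma z+O(\tau),\qquad\Phi_B(z)=\Gamma z+B(B^\top z)_-+O(\tau),
$$
and the same identities hold with $\widetilde B,\widetilde q$ in place of $B,q$. For $X$, strong convexity and (SM1.2) give $\|q-z\|=O(\tau)$. For $\widetilde X$, however,
$$
z'^\top\widetilde B(\widetilde B^\top z)_-=\langle\widetilde B^\top z',(\widetilde B^\top z)_+\rangle-z'^\top\widetilde B\widetilde B^\top z\ge\frac{14}{25}-O(\tau).
$$
The Lipschitz bound now gives $\|\widetilde q-z\|\ge c_0-O(\tau)$ for an absolute $c_0>0$.

Fix $\tau$ sufficiently small. Since probe 1 is the same column in both inputs,
$$
\|\delta Y_1\|\ge\zeta\|\widetilde q-q\|\ge c_0\zeta/2,
$$
which proves assertion 3. ∎

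For $d=2$, (SM1.1) also gives $\sigma_2(W_s),\sigma_2(H_s)\ge\sqrt7-O(\tau)$, $\|H_{s+1}-H_s\|=O(\tau)$, and $\|(I-\Pi_s)X\|_2=O(\tau)$. Hence (5.2) and (5.3) hold, as claimed in Section 5.3.

## SM2. Proofs for Interior Solutions

### SM2.1. Exponential Localization up to Rotation

We use the following result [9, Lemma 5.4]. If $A,A'\in\mathbb R^{p\times d}$ and $\sigma_d(A)>0$, then some orthogonal $O$ satisfies
$$
\|A'-AO\|^2\le\frac{\|A'A'^\top-AA^\top\|^2}{2(\sqrt2-1)\,\sigma_d(A)^2}.\tag{SM2.1}
$$

*Proof of Theorem 5.6.* Constants $C$ depend only on the quantities listed in the theorem, and all factors are bounded by Lemma 3.1. Put
$$
y_s=\|\delta Y_s\|+\|\delta X\|,\qquad f_s=\|\delta L_s\|_2+\|\delta X\| .
$$

*(1) Quadratic growth.* Interiority gives $R_sH_s^\top=\lambda_3W_s$. Hence $N_s:=(I-\Pi_s)R_s=(I-\Pi_s)X$ satisfies $N_sY_s^\top=0$ and $Y_s^\top N_s=0$. By (5.2) and the Eckart–Young theorem, $Y_s$ is a best rank-$d$ approximation of $Y_s+N_s/(1-\gamma)$. For every $Y'$ of rank at most $d$, this says that
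$$
2\langle N_s,Y'\rangle\le(1-\gamma)\|Y'-Y_s\|^2 .
$$
Since $\mathcal S(U')=\mathcal S^0(U')-2\sum_s\langle N_s,Y_s'\rangle$, equation (3.2) yields
$$
\mathcal O(U')-\mathcal O(U)\ge\gamma\sum_s\|Y_s'-Y_s\|^2\tag{SM2.2}
$$
for all real $U'$ of width $d$, with no sign constraint. The same holds at $\widetilde U$.

*(2) Alignment at one scale.* Because $\lambda_3W_sW_s^\top=(X-Y_s)Y_s^\top$, we have $\|\delta(W_sW_s^\top)\|\le Cy_s$. By (SM2.1), some orthogonal $O_s$ satisfies $\|\widetilde W_sO_s^\top-W_s\|\le Cy_s$. Put $G_s=O_s\widetilde H_s$. The identity
$$
W_s(G_s-H_s)=\delta Y_s-(\widetilde W_sO_s^\top-W_s)G_s
$$
and the bound $\sigma_d(W_s)\ge\varsigma$ give $\|G_s-H_s\|\le Cy_s$. It remains to bound $y_t$.

*(3) Alignment at adjacent scales.* Rotating all factors beyond scale $s$ changes only one coupling term. By (SM2.2), $O=I$ therefore maximizes both $\langle H_s,OH_{s+1}\rangle$ and $\langle\widetilde H_s,O\widetilde H_{s+1}\rangle$ over orthogonal $O$.

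The first fact says that the trace of $K=H_sH_{s+1}^\top$ equals its nuclear norm. Thus $K$ is symmetric and $K\succeq\varsigma I$. The second fact, with $O=O_s^\top O_{s+1}$, gives $\langle G_sG_{s+1}^\top,I-\Omega\rangle\le0$ for $\Omega=O_sO_{s+1}^\top$. Consequently,
$$
\frac\varsigma2\|I-\Omega\|^2\le\frac12\operatorname{Tr}\big[(I-\Omega)^\top K(I-\Omega)\big]=\langle K,I-\Omega\rangle\le\|K-G_sG_{s+1}^\top\|\,\|I-\Omega\| .
$$
Hence $\|I-\Omega\|\le C(y_s+y_{s+1})$. Since $O_s\widetilde H_{s+1}=\Omega G_{s+1}$,
$$
\|O_s\widetilde H_s-H_s\|+\|O_s\widetilde H_{s+1}-H_{s+1}\|\le C(y_s+y_{s+1}).\tag{SM2.3}
$$

*(4) Exchange of an interval.* Exchange the factors of $U$ and $\widetilde U$ on an interval $J$. Each resulting sequence has at most three pieces, which can be rotated independently. Choose the rotations so that, at each cut $(s,s+1)$, the piece from $\widetilde U$ is rotated by $O_s$ relative to the piece from $U$.

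Add the changes in the two objectives. A scale $s\in J$ contributes
$$
2\langle\delta X,\delta Y_s\rangle-\lambda_1\langle\delta L_s,\ G_s^\top G_s-H_s^\top H_s\rangle\le Cf_sy_s .
$$
By (SM2.3), a cut contributes
$$
2\lambda_2\langle H_s-O_s\widetilde H_s,\ H_{s+1}-O_s\widetilde H_{s+1}\rangle\le C(y_s^2+y_{s+1}^2).
$$
By (SM2.2), the total is at least $2\gamma\sum_{s\in J}\|\delta Y_s\|^2$.

Let $A_i=\sum_{|s-t|\le i}y_s^2$ and $F_i=\sum_{|s-t|\le i}f_s^2$. Taking $J=\{s:|s-t|\le i\}$ and using Young's inequality gives
$$
A_{i-1}\le A_i\le C\,(F_i+A_{i+1}-A_{i-1}),\qquad i\ge1 .
$$

*(5) Iteration.* We apply Widman's hole-filling argument [10]. With $\vartheta=C/(C+1)$, the last inequality becomes $A_{i-1}\le\vartheta(A_{i+1}+F_i)$. The sequence $A_i$ is bounded, so iteration over odd $i$ gives
$$
y_t^2=A_0\le\sum_{i\ge0}\vartheta^{i+1}F_{2i+1}\le\frac1{1-\vartheta}\sum_k\vartheta^{|t-k|/2}f_k^2 .
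$$
Thus $y_t\le C\sum_k\varrho^{|t-k|}f_k$ with $\varrho=\vartheta^{1/4}$. Applying Lemma 3.2 outside $\mathcal I_{\rm chg}$ and summing the geometric series completes the proof. ∎

### SM2.2. The Slow Variation Criterion

*Proof of Proposition 5.7.* The interior stationarity equations are
$$
R_sH_s^\top=\lambda_3W_s,\qquad W_s^\top R_s=H_s(\lambda_3I+\lambda_1L_s)+\lambda_2\sum_{k\sim s}(H_s-H_k).
$$
Multiplying the second by $H_s^\top$ and using the first shows that $\sum_{k\sim s}H_kH_s^\top$ is symmetric. By induction from $s=1$, each $H_{s+1}H_s^\top$ is symmetric.

We construct a symmetric map taking $H_s$ to $H_{s+1}$, as in optimal transport between Gaussian measures. Let $A=H_s^+(H_{s+1}-H_s)$ and $P=H_s^+H_s$. Then $AP$ is symmetric, and hence so is
$$
T_s=I+A+(I-P)A^\top .
$$
It satisfies $H_sT_s=H_{s+1}$ and $\|T_s-I\|_2\le\min\{1/2,\lambda_3/(3\lambda_2)\}$. In particular, $H_sH_{s+1}^\top=H_sT_sH_s^\top\succeq\frac12H_sH_s^\top$, which proves the singular value bound.

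Define
$$
\Xi_s=\lambda_3I+\lambda_1L_s+\lambda_2(I-T_s)+\lambda_2(I-T_{s-1}^{-1}),
$$
omitting the terms for missing neighbors. Since $\|I-T_s^{-1}\|_2\le2\|I-T_s\|_2$, we have $\Xi_s\succeq0$. Stationarity gives $H_s\Xi_s=W_s^\top R_s$ and $H_s\Xi_sH_s^\top=\lambda_3W_s^\top W_s$. Therefore
$$
R_s^\top\Pi_sR_s=\lambda_3\,\Xi_sH_s^\top(H_s\Xi_sH_s^\top)^{-1}H_s\Xi_s\preceq\lambda_3\Xi_s .
$$

Finally, $\|h'-h\|^2\ge h^\top(I-T_s)h+h'^\top(I-T_s^{-1})h'$ for all $h,h'$. Every real component $v=(w_s,h_s)_s$ thus satisfies
$$
\mathcal S^0(v)\ge\sum_s\Big[\lambda_3\|w_s\|^2+h_s^\top\Xi_sh_s-2w_s^\top\Pi_sR_sh_s\Big]\ge\frac1{\lambda_3}\sum_s\|\lambda_3w_s-\Pi_sR_sh_s\|^2\ge0 .
$$
Since $\mathcal S^0$ is additive over components, it is positive semidefinite. ∎
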